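# The Critical Step-Size of Expected Sarsa(λ)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small a constant step-size must be for off-policy Expected Sarsa(λ) to be stable along its sample paths. The usual criterion, that the key matrix has its spectrum in the left half-plane, turns out to be valid only for exponentially small step-sizes. For a deterministic target policy, an ε-greedy behavior policy with small ε, and a generic finite MDP, the critical step-size is
$$(\Theta(\varepsilon))^{\log(1-\varepsilon)/\log(\gamma\lambda)} .$$
Below it, the algorithm forgets its initial condition at a linear rate. For small step-sizes above it, apart from a tiny resonant set, the iterates diverge exponentially with probability one. This happens even with a lookup table and λ = 1. Gradient Expected Sarsa(λ) has the same critical step-size, with no exceptional set. An implicit version of the gradient algorithm is stable for every step-size.

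## 1 Introduction

Expected Sarsa(λ) evaluates a target policy from the data of a behavior policy, with importance ratios in its eligibility trace (Sutton and Barto 2018). Its instability is usually blamed on the combination of off-policy data, bootstrapping and function approximation. Removing bootstrapping (λ = 1), using a table, or switching to a gradient method is expected to cure it.

Yang et al. (2021) ask how to characterize this instability, how to remove it, and what rate can then be reached. They show that the expected update is stable exactly when the key matrix $A$ has eigenvalues with negative real parts. They also propose Gradient Expected Sarsa(λ), or GES(λ), and state a linear rate for constant step-sizes that depend only on the key matrix and the feature covariance. That rate comes from a deterministic theorem of Du and Hu (2019), so both arguments concern the mean recursion.

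The algorithm that is actually run multiplies random matrices. When $\gamma\lambda$ times the importance ratio exceeds one, these matrices can be unbounded. We ask for which constant step-sizes the mean recursion then predicts the sample paths.

**Our Main Works.** Let the target be deterministic and the behavior ε-greedy, and put
$$\kappa=\log\frac1{1-\varepsilon},\qquad h=\log\frac1{\gamma\lambda}.$$
Here $\kappa$ is the Kullback–Leibler divergence of the target from the behavior policy, and $1/h\approx1/(1-\gamma\lambda)$ is the horizon of the trace.

Theorem 1 shows that on a generic MDP, for small ε, Expected Sarsa(λ) changes from stable to divergent at
$$\log\frac1\alpha=\frac\kappa h\Big(\log\frac1\varepsilon+O(1)\Big).$$
The MDP and the features enter only through the $O(1)$ term. The key matrix is uniformly negative definite on both sides of the transition (Proposition 1). Corollary 1 gives divergence for lookup tables with λ = 1, so off-policy sampling alone can cause it.

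Theorem 2 shows that GES(λ) has the same threshold for each fixed ratio of its two step-sizes. Making the step-sizes polynomially small in the horizon and the condition numbers therefore does not stabilize either method. Proposition 2 shows that an implicit update removes the threshold at the same order of cost per step.

### Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. Positive constants $c,C$ may change from line to line. They depend only on the MDP, the target policy, the features and, for GES(λ), the ratio of the step-sizes. Constants $C_\varepsilon$ may also depend on ε. None of these depends on $\gamma$, $\lambda$ or $\alpha$.

## 2 Preliminary

Consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$ and discount $\gamma\in(0,1)$. Let $\lambda\in(0,1]$.

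**Off-Policy Evaluation.** A trajectory $(S_t,A_t,R_{t+1})_{t\ge0}$ is generated by a behavior policy μ, and we evaluate a target policy π.

**Assumption 1.** The policy π is deterministic, and $\mu(\pi(s)\mid s)=1-\varepsilon$ for every $s$.

The ratio $\rho_t=\pi(A_t|S_t)/\mu(A_t|S_t)$ is then $e^\kappa$ at a target action and $0$ at an exploratory one. Let $P^\pi$ be the state transition matrix under π.

### Linear Function Approximation

The features $\phi(s,a)\in\mathbb R^p$ have norm at most one. Write
$$\phi(s)=\phi(s,\pi(s)),\qquad \phi_t=\phi(S_t,A_t),\qquad d_t=\gamma\phi(S_{t+1})-\phi_t .$$
The trace is $e_t=\gamma\lambda\rho_te_{t-1}+\phi_t$ with $e_{-1}=0$, and the expected TD error is $\delta_t=R_{t+1}+d_t^\top\theta_t$. The key matrix and the feature covariance are the stationary means
$$A=\mathbb E_\mu[e_td_t^\top],\qquad M=\mathbb E_\mu[\phi_t\phi_t^\top].$$

**Assumption 2.**

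1. $P^\pi$ is irreducible and has a positive diagonal. We write $\bar\phi$ for the mean of $\phi(s)$ under its stationary distribution.
2. The vectors $\phi(s)$ span $\mathbb R^p$.
3. There are states $s_0,s_1,s_2$ such that $P^\pi$ allows the transitions $s_0\leftrightarrow s_1$ and $s_0\leftrightarrow s_2$ in both directions. The vectors $u_a=\phi(s_a)-\phi(s_0)$, $a=1,2$, are linearly independent, and $g_a=u_a^\top\bar\phi\ne0$.

If $p\ge2$ and $|\mathcal S|\ge\max\{3,p\}$, this holds for Lebesgue-almost every choice of transition probabilities and features.

**Proposition 1.** Under Assumptions 1 and 2, if ε is small enough, $h\le\kappa/4$ and $\lambda\ge\gamma$, then
$$A+A^\top\preceq-cI,\qquad \|A\|\le C,\qquad M\succeq cI .$$

The proof is in Appendix A. The mean recursions of both algorithms below are thus stable on a range of step-sizes that does not depend on the horizon.

## 3 Semi-Gradient Expected Sarsa(λ)

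With a constant step-size α, the on-line update is
$$\theta_{t+1}=\theta_t+\alpha\delta_te_t. \tag{1}$$

**Stability Criteria.** Every algorithm in this paper has the form $z_{t+1}=B_tz_t+b_t$, where the rewards enter only through $b_t$. For (1), $B_t=I+\alpha e_td_t^\top$. Put $B_{0:t}=B_{t-1}\cdots B_0$.

**Definition 1.** Let $a>0$. The algorithm is *stable at rate $a$* if $\limsup_t t^{-1}\log\|B_{0:t}\|\le-a$ almost surely. It *diverges at rate $a$* if $\liminf_t t^{-1}\log\|B_{0:t}\|\ge a$ almost surely.

A stable algorithm forgets its initial condition linearly. It converges linearly to the TD fixed point if all TD errors vanish there.

If the algorithm diverges at rate $a$, then for any rewards and Lebesgue-almost every $z_0$, the iterates grow at rate at least $a$. Indeed, fix $a'<a$. The initial vectors with $|z_t|\le e^{a't}$ lie in a slab of exponentially small width, and the Borel–Cantelli lemma applies in each ball.

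A few step-sizes make some $B_t$ nearly singular. Let $N=|\mathcal S||\mathcal A|$. At $k$ steps after the trace was last started afresh, $d_t^\top e_t$ has at most $N^{k+2}$ possible values. We call α *resonant* if $|1+\alpha x|<N^{-2k-4}$ for some $k$ and some such value $x$.

**Theorem 1 (Critical Step-Size).** Under Assumptions 1 and 2, there are $c,C>0$ and $\varepsilon_0\in(0,1/C)$ with the following property. For each $\varepsilon\le\varepsilon_0$ there is $\alpha_0>0$, independent of γ and λ, such that whenever $h\le\kappa/4$:

**(a)** If $\lambda\ge\gamma$ and $\alpha\le(c\varepsilon)^{\kappa/h}$, then (1) is stable at rate $c\alpha$.

**(b)** If $(C\varepsilon)^{\kappa/h}\le\alpha\le\alpha_0$ and α is not resonant, then (1) diverges at rate $c(\alpha/\varepsilon)^{\kappa/(\kappa-h)}$. For every $a\le\alpha_0$, the resonant step-sizes in $(0,a]$ have Lebesgue measure at most $a^{10}$.

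Part (a) is proved in Appendix B and part (b) in Appendix C. With the MDP and both policies fixed, the lower end of the interval in (b) decreases exponentially in the horizon, while the upper end does not move.

**Corollary 1 (Lookup Tables).** Suppose Assumptions 1 and 2(1) hold. Suppose also that some state has two distinct two-way neighbors under $P^\pi$ whose stationary probabilities differ from its own. Then Theorem 1(b) holds for tabular Expected Sarsa(λ), including λ = 1.

*Proof.* At an exploratory step, the trace vanishes on all coordinates $(s,\pi(s))$. At any other step, the TD error involves only these coordinates. They therefore evolve on their own, as an instance of (1) with unit-vector features at target actions and zero features elsewhere. This instance satisfies Assumption 2, and its matrix product is a block of the tabular one. ∎

An exponentially small threshold also appears outside these assumptions, as the next example shows.

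**Example 1.** Take the two-state MDP of Touati et al. (2018), which is Example 1 of Yang et al. (2021). The action `left` leads to state 1 and `right` leads to state 2. The target plays `right`, and $\varepsilon=1/2$. In states 1 and 2, the features are $(1,0),(2,0)$ for `right` and $(0,1),(0,2)$ for `left`. Let λ = 1, so that $A=-M=-\frac54I$, and start with `left`.

The first coordinate of θ evolves on its own. With $r=2\gamma$, its trace after $k\ge2$ consecutive `right` actions is $((r+1)r^{k-1}-2)/(r-1)$. Let $x_k$ be this number times $2\alpha(1-\gamma)$. The almost sure growth exponent of the coordinate is
$$\Lambda=\tfrac14\log\big(1+\alpha(2\gamma-1)\big)+\sum_{k\ge2}2^{-k-1}\log|1-x_k| .$$

Suppose $|1-x_k|\ge h$ for all $k$, and let $n$ be the first index with $x_n\ge1/2$. The terms $2\le k<n$ sum to $-\frac32\alpha(1-\gamma^n)+O(\alpha h)$. Since $2^{-n}=O(\alpha h)$, the later terms contribute $O(\alpha h\log(1/h))$. Also $\gamma^n=\alpha^{h/\kappa}+o(1)$. Hence, as $\alpha\to0$ and $\gamma\to1$,
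$$\Lambda=\alpha\Big(-\tfrac54+\tfrac32\,\alpha^{h/\kappa}+o(1)\Big).$$
The key matrix accounts only for the first term. The algorithm diverges once $\alpha^{h/\kappa}$ exceeds $5/6$ by a fixed amount.

## 4 Gradient Expected Sarsa(λ)

GES(λ) uses a second vector ω and a second step-size β:
$$\theta_{t+1}=\theta_t-\alpha d_te_t^\top\omega_t,\qquad
\omega_{t+1}=\omega_t+\beta(\delta_te_t-\phi_t\phi_t^\top\omega_t). \tag{2}$$
Fix the ratio $\eta=\beta/\alpha$. For $z=(\theta,\omega)$ we have $B_t=I+\alpha G_t$, where
$$G_t=\begin{pmatrix}0&-d_te_t^\top\\ \eta e_td_t^\top&-\eta\phi_t\phi_t^\top\end{pmatrix}.$$

**Theorem 2.** Under Assumptions 1 and 2, for every $\eta>0$ there are $c,C>0$ and $\varepsilon_0\in(0,1/C)$ such that whenever $\varepsilon\le\varepsilon_0$ and $h\le\kappa/4$:

**(a)** If $\lambda\ge\gamma$ and $\alpha\le(c\varepsilon)^{\kappa/h}$, then (2) is stable at rate $c\alpha$.

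**(b)** For every $\alpha\ge(C\varepsilon)^{\kappa/h}$ with $\beta\le1/2$, the iteration (2) diverges at a positive rate.

In (b), Assumption 2 can be weakened to its first item, together with $\bar\phi\ne0$ and non-constant $\phi(s)$. In particular, (b) covers lookup tables.

The proof is in Appendices B and D. The threshold disappears if the step is evaluated at the new iterate:
$$z_{t+1}=z_t+\alpha G_tz_{t+1}+(0,\beta R_{t+1}e_t). \tag{3}$$
Since $G_t$ is a sum of three rank-one matrices, the Woodbury formula solves (3) in $O(p)$ operations.

**Proposition 2.** Let π and μ be arbitrary policies such that μ covers π and has an ergodic chain. Take the chain and the trace to be stationary, and suppose $A$ is non-singular. Then (3) is stable at a positive rate for all $\alpha,\beta>0$.

The proof is in Appendix D.

## 5 Analysis via a Logarithmic Lyapunov Function

**Excursions.** Each exploratory action resets the trace, which cuts the trajectory into excursions. We index time within an excursion by its age $k=0,\dots,K$, and allow any state-action pair at age zero.

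An excursion can be generated from an infinite path that follows π after age zero, together with an independent $K$ satisfying $\mathbb P(K\ge k)=e^{-\kappa k}$. Along this path, $d_k=\gamma\phi_{k+1}-\phi_k$. Put
$$r=e^{\kappa-h},\qquad V_k=\sum_{l\le k}r^{-l}\phi_l,\qquad v_k=(1-r^{-1})V_k,\qquad w_k=\frac{\alpha r^k}{1-r^{-1}} .$$
Then $e_k=r^kV_k$, $\alpha e_k=w_kv_k$ and $|v_k|\le1$. So $w_k$ is the effective step-size at age $k$.

From now on $h\le\kappa/4$ and ε is small. Define
$$\nu=\frac h{\kappa-h}\le\frac13,\qquad \sigma=(\alpha/\varepsilon)^\nu,\qquad q=\frac{\alpha\sigma}\varepsilon .$$
Since $1-\varepsilon\le r^{-1}\le(1-\varepsilon)^{3/4}$ and $e^{-\kappa k}=r^{-(1+\nu)k}$,
$$\tfrac34\varepsilon\le1-r^{-1}\le\varepsilon,\qquad
q\,w_k^{-1-\nu}\le e^{-\kappa k}\le2q\,w_k^{-1-\nu}. \tag{4}$$
For $c\le1\le C$, the conditions of the theorems give
$$\alpha\le(c\varepsilon)^{\kappa/h}\Rightarrow\sigma\le c\varepsilon,\qquad
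\alpha\ge(C\varepsilon)^{\kappa/h}\Rightarrow\sigma\ge C\varepsilon. \tag{5}$$
Geometric mixing of $P^\pi$ gives $|\mathbb E(\phi_k-\bar\phi)^\top(\phi_l-\bar\phi)|\le Ce^{-c|k-l|}$, and hence
$$\mathbb E\big|v_k-(1-r^{-k-1})\bar\phi\big|^2\le C\varepsilon. \tag{6}$$

**Motivation.** The mean recursion lowers the logarithm of the error by about $\alpha/\varepsilon$ per excursion. With probability of order $q$, an excursion lasts until $w_k$ is a large constant. It then continues for about $1/\varepsilon$ steps and can multiply the error by $e^{c/\varepsilon}$. The two effects balance at $q\asymp\alpha$, that is, at $\sigma\asymp\varepsilon$.

The main difficulty is that the same excursion first passes through moderate values of $w_k$, where it contracts one direction just as strongly. We must show that this contraction does not cancel the expansion.

**From Excursions to Time.** Suppose each excursion is assigned a number Δ, determined by that excursion and the past, with $|\Delta|\le C'(K+1)^2$. Here $C'$ may depend on all parameters. Excursions have mean length $1/\varepsilon$. So if the conditional mean of Δ is always at least $a$, the martingale strong law shows that the sum of the Δ's grows by at least $\varepsilon a$ per time step asymptotically. The same holds for upper bounds.

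A partial product within an excursion has log-norm at most $C'(K+1)^2$, and the $J$-th excursion has $K=O(\log J)$ almost surely. In Definition 1 it therefore suffices to consider the ends of excursions.

**Three Lemmas.** Consider any recursion $z_{k+1}=(I+\alpha G_k)z_k$ with $G_k=\mathcal L(e_kd_k^\top,\phi_k\phi_k^\top)$ for a fixed linear map $\mathcal L$. For a fixed $Q\succ0$, set
$$\Psi(z)=\tfrac12\log z^\top Qz,\qquad F(z)=\frac{Qzz^\top}{z^\top Qz},$$
$$A_j=\varepsilon\sum_{k<j}e^{-\kappa k}\,\mathbb E[e_kd_k^\top],\qquad
M_j=\varepsilon\sum_{k<j}e^{-\kappa k}\,\mathbb E[\phi_k\phi_k^\top].$$
The following bounds are uniform over the starting pair. In Lemma 1 the constants also depend on $\mathcal L$ and $Q$.

**Lemma 1.** We have $\|A_j\|,\|M_j\|\le C$ for all $j$. There is $c_1\in(0,1]$ such that, if $w_j\le c_1$ and $z_0\neq0$,
$$\Big|\mathbb E\Psi(z_{(K+1)\wedge j})-\Psi(z_0)-\frac\alpha\varepsilon\big\langle F(z_0),\mathcal L(A_j,M_j)\big\rangle\Big|\le\frac{Cq\,w_j^{2/3}}\varepsilon .$$
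If $w_j\le2\sqrt\varepsilon$, then $|z_j|\le C|z_0|$ on every path.

**Lemma 2.** If $\lambda\ge\gamma$, and ε and $(\gamma\lambda)^j$ are small enough, then $A_j+A_j^\top\preceq-cI$ and $M_j\succeq cI$.

**Lemma 3.** For every unit vector $z$ and every $\tau\ge r^{-k}$, we have $\mathbb P(|z^\top V_k|\le\tau)\le C\tau^c$.

The proofs are in Appendix A.

## 6 Related Works

The table lists the closest results on stability.

| Work | Setting | Step-size | Conclusion |
|---|---|---|---|
| Yang et al. (2021), Theorem 1 | mean recursion | constant | spectral criterion |
| Srikant and Ying (2019) | bounded update matrices | small constant | mean-square bounds |
| Chen et al. (2021) | tabular $n$-step importance sampling | small constant | upper bounds exponential in $n$ |
| Yu (2017) | unbounded traces, constrained iterates | small or diminishing | asymptotic convergence |
| Liu et al. (2025); Mahadevan et al. (2026) | unbounded traces, no projection | diminishing | almost sure convergence |
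| Theorems 1 and 2 | unbounded traces, no projection | constant | matching thresholds for almost sure stability and divergence |

That off-policy traces can be unbounded and have unbounded variance is well known (Yu 2012). This does not decide almost sure stability, since the trace has the same law on both sides of our threshold. Durmus et al. (2021) prove moment stability for Markovian matrix products under drift and growth conditions. Their results, like the stochastic results in the table, give sufficient conditions. We know of no earlier proof that an exponentially small step-size is necessary.

Overshooting by accumulating traces at large step-sizes is familiar on-policy (Dabney and Barto 2012). Implicit TD updates were introduced as a remedy by Tamar et al. (2014), and (3) applies their idea to GES(λ).

The trace is a random affine recursion of the kind studied by Kesten (1973). Derrida and Hilhorst (1983) found that such recursions can give a Lyapunov exponent a non-integer power of a small parameter, as happens in Theorem 1(b). Our use of two non-commuting paths to force growth follows the principle of Furstenberg (1963).

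## 7 Conclusion

For a deterministic target and a slightly exploratory behavior policy, the key matrix predicts the stability of Expected Sarsa(λ) and GES(λ) only below the step-size $(\Theta(\varepsilon))^{\kappa/h}$. Neither a table, nor λ = 1, nor the gradient correction prevents divergence above it.

The results have limits. The constants are not optimized, and our $\alpha_0$ is very small, so Theorem 1 is a statement about long horizons. We have not located the threshold for stochastic targets or for $\beta/\alpha\to\infty$. Proposition 2 concerns stability only and does not bound the stationary error.

## Appendix A: Proofs of the Lemmas and Proposition 1

### A.1 Proof of Lemma 1

For any weights $a_k$ and $i<j$, summation by parts and $e_k=re_{k-1}+\phi_k$ give
$$\sum_{k=i}^{j-1}a_ke_kd_k^\top=\gamma a_{j-1}e_{j-1}\phi_j^\top-a_ie_i\phi_i^\top+\sum_{k=i+1}^{j-1}\big[(\gamma a_{k-1}-ra_k)e_{k-1}-a_k\phi_k\big]\phi_k^\top. \tag{7}$$

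We have $\|\alpha G_k\|\le Cw_k$. So for $w_k\le c_1$ with $c_1$ small,
$$\Psi(z_{k+1})-\Psi(z_k)=\alpha\langle F(z_k),G_k\rangle+O(w_k^2),\qquad \|F(z_{k+1})-F(z_k)\|\le Cw_k .$$
Put $T_i=\alpha\sum_{k=i}^{j-1}a_kG_k$. Writing $F(z_k)$ as $F(z_0)$ plus its increments, we get for nonnegative weights
$$\Big|\sum_{k<j}a_k\big(\Psi(z_{k+1})-\Psi(z_k)\big)-\langle F(z_0),T_0\rangle\Big|\le C\sum_{k<j}\big(a_kw_k^2+w_k\|T_k\|\big). \tag{8}$$

First take $a_k=e^{-\kappa k}$. Then
$$\gamma a_{k-1}-ra_k=\gamma(1-\lambda)a_{k-1},\qquad a_k|e_k|\le\frac{4(\gamma\lambda)^k}{3\varepsilon},\qquad \sum_{k\ge i}a_k\le\frac{(\gamma\lambda)^i}\varepsilon .$$
Since $\gamma(1-\lambda)\le1-\gamma\lambda$, the sum (7) has norm at most $C(\gamma\lambda)^i/\varepsilon$. This bounds $A_j$, and clearly $\|M_j\|\le1$. It also gives
$$\|T_i\|\le C\alpha(\gamma\lambda)^i/\varepsilon\le Ca_iw_i.$$
By (4), the right side of (8) is at most $Cq\sum_{k<j}w_k^{1-\nu}\le Cq\,w_j^{2/3}/\varepsilon$. Taking expectations proves the displayed estimate, because $K$ is independent of the path.

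Next take $a_k=1$. We have $|\gamma-r|\le C\varepsilon$, $\sum_{k<j}w_k\le Cw_j/\varepsilon$ and $\alpha j\le w_j$. So (7) gives $\|T_i\|\le Cw_j$. Then (8) gives
$$|\Psi(z_j)-\Psi(z_0)|\le C(w_j+w_j^2/\varepsilon),$$
which is bounded when $w_j\le2\sqrt\varepsilon$. ∎

### A.2 Proof of Lemma 2 and Proposition 1

Fix a unit vector θ and put $f_k=\theta^\top\phi_k$. Let $m_1,m_2$ be the first two stationary moments of $\theta^\top\phi(s)$ under $P^\pi$. Then $m_1^2\le m_2$, and $m_2\ge c$ by Assumption 2. Mixing gives, for $l<k$,
$$|\mathbb Ef_k^2-m_2|\le Ce^{-ck},\qquad |\mathbb Ef_lf_k-m_1^2|\le C(e^{-cl}+e^{-c(k-l)}).$$
Consequently,
$$\theta^\top M_j\theta=m_2(1-e^{-\kappa j})+O(\varepsilon),\qquad \mathbb E[(\theta^\top V_{k-1})f_k]\le\frac{4m_2}{3\varepsilon}+C .$$

Identity (7) with $i=0$ and $a_k=e^{-\kappa k}$ yields
$$\theta^\top A_j\theta=-\theta^\top M_j\theta+\varepsilon\gamma(1-\lambda)\sum_{k=1}^{j-1}(\gamma\lambda)^{k-1}\mathbb E[(\theta^\top V_{k-1})f_k]+O\big((\gamma\lambda)^j\big).$$
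For $\lambda\ge\gamma$ we have $\gamma(1-\lambda)/(1-\gamma\lambda)\le1/2$. Also $e^{-\kappa j}\le(\gamma\lambda)^j$. Hence
$$\theta^\top A_j\theta\le-m_2/3+C\big(\varepsilon+(\gamma\lambda)^j\big),$$
which proves Lemma 2.

In the stationary process the age equals $k$ with probability $\varepsilon e^{-\kappa k}$. Thus $A$ and $M$ are averages of $A_\infty$ and $M_\infty$ over the starting pair, and Proposition 1 follows. ∎

### A.3 Proof of Lemma 3

We may assume $\tau\le1/2$. Put $f(s)=z^\top\phi(s)$. By Assumption 2(2), $\max_s|f(s)|\ge2c_0$ for a constant $c_0\in(0,1)$.

Suppose first that $\max f-\min f\le c_0$. Then $f$ has constant sign and $|f|\ge c_0$. Since $r^{-k}\le1/2$, we get $|z^\top V_k|\ge c/\varepsilon-1>\tau$ on every path.

Otherwise choose $s,s'$ with $|f(s)-f(s')|>c_0$. By Assumption 2(1), there is a constant ℓ such that any two states are joined by a path of $\ell-1$ steps whose interior visits every state. Insert one pause at $s$, or one at $s'$. This gives two paths of ℓ steps with the same endpoints, each of probability at least $c$. For small ε, their weighted interior sums $\sum_{l=1}^{\ell-1}r^{-l}f(S_l)$ differ by more than $c_0/2$.

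Put $\Gamma=16\ell/c_0$, and choose an integer $D$ with $\Gamma\le r^D\le2\Gamma$. For small ε, we have $D\ge\ell$ and $r^\ell\le8$. Consider the blocks $[t_i,t_i+\ell]$ with $t_i=1+iD$, for those $i\ge0$ that satisfy $\tau\le c_0r^{-t_i}/8$. They lie in $[1,k]$ because $\tau\ge r^{-k}$. There are at least $c\log(1/\tau)-C$ of them.

Condition on all states outside the interiors of these blocks. The interiors are then independent. Block $i$ contributes $r^{-t_i}H_i$ to $z^\top V_k$, where $|H_i|\le\ell$. All later blocks together contribute at most $c_0r^{-t_i}/8$ in absolute value.

Given the earlier blocks, the event $|z^\top V_k|\le\tau$ therefore confines $H_i$ to an interval of length $c_0/2$. This excludes one of the two special paths. Each block thus multiplies the probability by at most $1-c$, and the bound follows. ∎

## Appendix B: Proof of Theorems 1(a) and 2(a)

By (5), $\sigma\le c\varepsilon$ with $c$ as small as we wish. In particular $\alpha/\varepsilon\le\sigma^3$ is small. Let $j$ be the last index with $w_j\le c_1$. Then $w_j\ge c_1/2$ and $(\gamma\lambda)^j=r^{-\nu j}\le C\sigma$, so Lemma 2 applies.

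For (1), take $Q=I$. Then $\langle F(z),A_j\rangle\le-c$.

For (2), take $z^\top Qz=\eta|\theta|^2+|\omega|^2+2\zeta\theta^\top\omega$. Then
$$z^\top Q\mathcal L(A_j,M_j)z=-\eta\,\omega^\top M_j\omega+\zeta\big(\eta\,\theta^\top A_j\theta-\eta\,\theta^\top M_j\omega-\omega^\top A_j\omega\big).$$
By Lemmas 1 and 2, a small constant $\zeta>0$ makes $Q$ positive definite and this expression at most $-c|z|^2$. The choice of ζ depends neither on $j$ nor on the starting pair.

In both cases, Lemma 1 bounds the mean change of Ψ at ages below $j$ by $-c\alpha/\varepsilon+Cq/\varepsilon$. A step at age $k\ge j$ raises Ψ by at most $\log(1+Cw_k)$. By (4),
$$\sum_{k\ge j}e^{-\kappa k}\log(1+Cw_k)\le Cq\sum_{k\ge j}w_k^{-1/2}\le Cq/\varepsilon .$$

The change of Ψ over an excursion is therefore bounded above by a variable Δ with $|\Delta|\le C'(K+1)^2$ and conditional mean at most
$$\frac\alpha\varepsilon\Big(-c+\frac{C\sigma}\varepsilon\Big)\le-\frac{c\alpha}{2\varepsilon}.$$
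Passing from excursions to time for each basis vector $z_0$ proves stability at rate $c\alpha$. ∎

## Appendix C: Proof of Theorem 1(b)

We first fix ε small and then take α small depending on ε. All estimates are uniform over $h\le\kappa/4$.

### C.1 Resonant Step-Sizes

Suppose $\alpha\le a$ is resonant through a value $x$ at age $k$. Then $|x|\ge1/(2a)$, so this value excludes an interval of length at most $4aN^{-2k-4}$. Also $|x|\le3r^k/\varepsilon$, so $r^{-k}\le6a/\varepsilon$.

Take ε small enough that $r^{10}\le2$. Summing over the values and the ages bounds the excluded measure by $2a(6a/\varepsilon)^{10}$. This is at most $a^{10}$ for small $a$. From now on α is not resonant.

### C.2 The Cofactor Recursion

We follow the volume of a hyperplane instead of the length of a vector. The cofactor matrix $\operatorname{cof}B=\det(B)B^{-\top}$ is multiplicative, and $\|\operatorname{cof}B\|\le\|B\|^{p-1}$. Assumption 2(3) gives $p\ge2$. For $B_k=I+\alpha e_kd_k^\top$, the cofactor acts by
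$$z_{k+1}=(1+\alpha d_k^\top e_k)z_k-\alpha(e_k^\top z_k)d_k. \tag{9}$$
This has the form of Lemma 1, with $\mathcal L(X,Y)=\operatorname{tr}(X)I-X^\top$. We use $Q=I$.

Let $|z_0|=1$. We have $w_k\le2^k$, $|z_{k+1}|\le(1+4w_k)|z_k|$ and $|z_{k+1}|\ge|\det B_k||z_k|/\|B_k\|$. Non-resonance therefore gives
$$\big|\log|z_{K+1}|\big|\le C(K+1)^2. \tag{10}$$
It suffices to prove, for every starting pair and every unit $z_0$, that
$$\mathbb E\log|z_{K+1}|\ge cq/\varepsilon. \tag{11}$$
Passing from excursions to time then gives divergence at rate $cq/(p-1)$, and $q=(\alpha/\varepsilon)^{\kappa/(\kappa-h)}$.

Let $j$ be the first index with $w_j\ge\sqrt\varepsilon$. Then $j\le C_\varepsilon\log(1/\alpha)$ and $r^{-j}\le C_\varepsilon\alpha$. Lemma 1 and (4) give
$$\mathbb E\log|z_{(K+1)\wedge j}|\ge-\frac{C\alpha}\varepsilon-Cq\varepsilon^{-2/3},\qquad \max_{k\le j}|z_k|\le C,\qquad \mathbb P(K\ge j)\le2q\varepsilon^{-2/3}. \tag{12}$$

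### C.3 Long Excursions Lose Little

Equation (9) implies $V_k^\top z_{k+1}=V_k^\top z_k$. Call this common value $Y_k$. Then
$$Y_k=\sum_{l\le k}r^{-l}\phi_l^\top z_l .$$

Put $L=\lfloor(\log(1/\alpha))^{1/3}\rfloor$. For $l\le j$, (12) gives $|z_l-z_0|\le Cw_l/\varepsilon$, so $r^{-l}|z_l-z_0|\le C_\varepsilon\alpha$. For $j<l\le j+L$, we have $|z_l|\le e^{CL^2}$. Hence, for $j\le k\le j+L$ and small α,
$$|Y_k-V_j^\top z_0|\le C_\varepsilon\alpha\big(j+Le^{CL^2}\big)\le\tfrac12\sqrt\alpha. \tag{13}$$

Let $Z=|V_j^\top z_0|$ and $\mathcal E=\{Z\ge\sqrt\alpha,\ j\le K\le j+L\}$. On $\mathcal E$,
$$|z_{K+1}|\ge|Y_K|/|V_K|\ge\varepsilon Z/3 .$$
Thus $W=\log|z_{K+1}|-\log(\varepsilon Z/3)$ is nonnegative on $\mathcal E$.

Lemma 3 applies to $Z$ at every level $\tau\ge\sqrt\alpha$, and $Z$ is independent of $K$. Therefore
$$\mathbb E\big[\mathbf 1_{\mathcal E}\log(\varepsilon Z/3)\mid K\ge j\big]\ge-C\log(1/\varepsilon).$$
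By (10), Lemma 3 and the geometric law of $K$,
$$\mathbb E\big[\mathbf 1_{\mathcal E^c}\big|\log|z_{K+1}|\big|\ \big|\ K\ge j\big]\le C_\varepsilon\log^2(1/\alpha)\,(\alpha^c+e^{-\kappa L})\le1$$
for small α. Now write
$$\log|z_{K+1}|=\log|z_{(K+1)\wedge j}|+\mathbf 1_{\{K\ge j\}}\big(\log|z_{K+1}|-\log|z_j|\big).$$
Together with (12), the last two estimates give
$$\mathbb E\log|z_{K+1}|\ge\mathbb E[\mathbf 1_{\mathcal E}W]-\frac{C\alpha}\varepsilon-Cq\varepsilon^{-2/3}\log\frac1\varepsilon. \tag{14}$$

### C.4 Some Long Excursions Gain Much

For a transition $s\to s'$ allowed by $P^\pi$, put $g(s,s')=(\phi(s')-\phi(s))^\top\bar\phi$. Choose a constant $\bar w\ge1$ such that $\bar w|g|\ge4$ whenever $g\ne0$. Let $i$ be the first index with $w_i\ge\bar w$.

By (4), the event
$$i+1/\varepsilon\le K\le i+2/\varepsilon \tag{15}$$
has probability at least $cq$. Since $i-j\le C_\varepsilon$, it implies $j\le K\le j+L$ for small α. Fix a value of $K$ in this range.

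By mixing, (6) and Lemma 3, with probability at least $c$ the path up to age $i$ satisfies
$$S_i=s_0,\qquad |v_i-\bar\phi|\le\varepsilon^{1/4},\qquad Z\ge\sqrt\alpha .$$
Condition on such a path. Put $v=v_i$ and $y=v^\top z_i$. By (13), $|y|\ge\varepsilon Z/3$.

*Freezing the direction of the trace.* For $i\le k\le K$, replace $\alpha e_k$ by $w_kv$ in (9), and call the solution started from $z_i$ by $\tilde z_k$. We have $|v_k-v|\le C_\varepsilon\alpha$, $|z_i|\le C_\varepsilon$ and $w_k\le C$, and there are at most $2/\varepsilon+1$ steps. So
$$|z_{K+1}-\tilde z_{K+1}|\le C_\varepsilon\alpha. \tag{16}$$
The frozen recursion preserves $v^\top\tilde z_k=y$. It can therefore be solved:
$$\tilde z_{K+1}=\Pi_K\,(z_i-yU),\qquad \Pi_k=\prod_{l=i}^k(1+w_ld_l^\top v),\qquad U=\sum_{k=i}^K\frac{w_kd_k}{\Pi_k}. \tag{17}$$

*The product is large.* We have $d_l^\top v=g(S_l,S_{l+1})+O(\varepsilon^{1/4})$. A factor of $\Pi_K$ thus has modulus at least $2$ if $g\ne0$, and at least $1-C\varepsilon^{1/4}$ otherwise. From any state, a transition with $g\ne0$ occurs within a fixed number of steps with probability at least $c$.

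For small ε it follows that, given the past, the reciprocal modulus of a product of $n$ consecutive factors has mean at most $Ce^{-cn}$. In particular, $|\Pi_K|\ge e^{c/\varepsilon}$ except with probability $Ce^{-c/\varepsilon}$.

*The vector it multiplies is not small.* Compare the two four-step continuations
$$s_0\to s_1\to s_0\to s_2\to s_0,\qquad s_0\to s_2\to s_0\to s_1\to s_0,$$
each of probability at least $c$. Follow both by the same remaining path. For the two choices $a=1,2$, we can write
$$U=U^{(a)}+U'/\Pi^{(a)}.$$
Here $U^{(a)}$ and $\Pi^{(a)}$ are the sum and the product over the first four steps. The term $U'$ depends only on the remaining path, and $\mathbb E|U'|\le C$ by the bound on reciprocal products.

Put $b_a=1-\bar w^2g_a^2$. Up to errors $O(\varepsilon^{1/4})$, the loop $s_0\to s_a\to s_0$ has product $b_a$ and sum
$$\frac{\bar wu_a}{1+\bar wg_a}-\frac{\bar wu_a}{b_a}=\Big(1-\frac1{b_a}\Big)\frac{u_a}{g_a}.$$
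Hence both $\Pi^{(1)}$ and $\Pi^{(2)}$ equal $b_1b_2+O(\varepsilon^{1/4})$, while
$$U^{(1)}-U^{(2)}=\Big(1-\frac1{b_1}\Big)\Big(1-\frac1{b_2}\Big)\Big(\frac{u_1}{g_1}-\frac{u_2}{g_2}\Big)+O(\varepsilon^{1/4}).$$
The leading term is a fixed nonzero vector by Assumption 2(3).

With probability at least $1/2$ over the remaining path, the two values of $U$ are therefore at distance at least $c$. At least one of them then satisfies $|z_i-yU|\ge c|y|/2$. So this inequality holds with conditional probability bounded below by a positive constant.

*Conclusion.* Intersect this event with $\{|\Pi_K|\ge e^{c/\varepsilon}\}$. For small ε the probability is still at least $c$. The error (16) is negligible because $|y|\ge\varepsilon\sqrt\alpha/3$, so (17) gives $W\ge c/\varepsilon$ on the intersection.

Summing over the values of $K$ in (15), and using $W\ge0$ on $\mathcal E$, we obtain $\mathbb E[\mathbf 1_{\mathcal E}W]\ge cq/\varepsilon$. Since $\alpha=q\varepsilon/\sigma$, inequality (14) becomes
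$$\mathbb E\log|z_{K+1}|\ge\frac q\varepsilon\Big(c-C\varepsilon^{1/3}\log\frac1\varepsilon-\frac{C\varepsilon}\sigma\Big).$$
Choose the constant in the theorem large and then $\varepsilon_0$ small. By (5), this proves (11). ∎

## Appendix D: Proof of Theorem 2(b) and Proposition 2

### D.1 Proof of Theorem 2(b)

We use $\|B_{0:t}\|\ge|\det B_{0:t}|^{1/(2p)}$. The Schur complement formula and the matrix determinant lemma give
$$\det B_k=\det\big(I-\beta\phi_k\phi_k^\top+\alpha\beta|d_k|^2e_ke_k^\top\big)\ge(1-\beta)\big(1+\eta w_k^2|d_k|^2|v_k|^2\big).$$

Let $i$ be the first index with both $i\ge1/\varepsilon$ and $w_i\ge1$. For $k\ge i$, (6) and $\bar\phi\ne0$ give $|v_k|\ge c$ except with probability $C\varepsilon$. Some allowed transition changes the feature vector, so $|d_k|\ge c$ with probability at least $c$. Hence
$$\mathbb E\log\big(1+\eta w_k^2|d_k|^2|v_k|^2\big)\ge c\log(1+w_i^2)\qquad(k\ge i).$$
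Using $\log(1-\beta)\ge-2\beta$, we obtain
$$\mathbb E\sum_{k\le K}\log\det B_k\ge\frac1\varepsilon\Big(c\,e^{-\kappa i}\log(1+w_i^2)-2\eta\alpha\Big). \tag{18}$$

If $\alpha\le\varepsilon$, then $1\le w_i\le C$. By (4), the bracket in (18) is at least $cq-2\eta\alpha=\alpha(c\sigma/\varepsilon-2\eta)$. This is positive by (5) when the constant in the theorem is large.

If $\alpha>\varepsilon$, then $i=\lceil1/\varepsilon\rceil$ and $w_i\ge\alpha/\varepsilon$. For $\alpha\le\sqrt\varepsilon$, the bracket is at least $c-2\eta\sqrt\varepsilon$. For $\alpha>\sqrt\varepsilon$, it is at least $c\log(1/\varepsilon)-1$. Both are positive for small ε.

Passing from excursions to time completes the proof. ∎

### D.2 Proof of Proposition 2

Use the norm $|z|_\eta^2=\eta|\theta|^2+|\omega|^2$ and its inner product. Then $\langle z,G_tz\rangle_\eta=-\eta(\phi_t^\top\omega)^2\le0$, so $B_t=(I-\alpha G_t)^{-1}$ exists. For $z'=B_tz$,
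$$|z|_\eta^2=|z'-\alpha G_tz'|_\eta^2\ge|z'|_\eta^2+\alpha^2|G_tz'|_\eta^2 .$$
Thus $\|B_t\|_\eta\le1$, and $B_t$ preserves the norm of $z$ only if $z'=z$ and $G_tz=0$.

It follows that $\|B_{0:n}\|_\eta=1$ only if $G_0,\dots,G_{n-1}$ have a common nonzero null vector. The stationary trace is integrable, since $\mathbb E|e_t|\le1/(1-\gamma\lambda)$. By the ergodic theorem,
$$\frac1n\sum_{t<n}G_t\longrightarrow\begin{pmatrix}0&-A^\top\\ \eta A&-\eta M\end{pmatrix},$$
and the limit is invertible. So for some $n$, $\|B_{0:n}\|_\eta<1$ with positive probability, and $\mathbb E\log\|B_{0:n}\|_\eta<0$.

For a stationary ergodic sequence with $\mathbb E\log^+\|B_0\|<\infty$, the theorem of Furstenberg and Kesten (1960) states that $t^{-1}\log\|B_{0:t}\|$ converges almost surely to $\inf_n n^{-1}\mathbb E\log\|B_{0:n}\|$. Applied with the norm $\|\cdot\|_\eta$, this gives a negative limit. ∎
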